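# ZO-SIGNSGD VIA A SHIFTED TRAJECTORY: A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a self-contained proof, about one page long, of the convergence theorem of Liu, Chen, Chen and Hong for zeroth-order (ZO) signSGD. We apply the descent inequality to the objective itself along a shifted copy of the trajectory, handle the sign by Jensen's inequality, and obtain all moment bounds from one Taylor remainder. The proof covers every dimension, every choice of learning rates, and mini-batches with and without replacement. It also strengthens the theorem: the $\ell_2$ norm of the gradient becomes the $\ell_1$ norm, and the bound is divided by $\sqrt2$. In dimension $d\ge6$ the shift can be dropped. The original inequality then follows without any smoothing, for every isotropic distribution of unit directions.

## 1 INTRODUCTION

ZO-signSGD estimates a gradient from function values and moves against the coordinate-wise sign of the estimate. Liu et al. (2019) introduced it as a gradient-free version of signSGD (Bernstein et al., 2018), with black-box adversarial attacks as the main application. Their Theorem 1 bounds the expected gradient norm after $T$ iterations in dimension $d$. For suitable parameters the bound is $O(\sqrt d/\sqrt T)$, plus a term that decreases with the number of queries per iteration.

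Their proof replaces the objective and each of its summands by a smoothed function. It bounds the probability of a wrong sign in each coordinate, computes the variance of the estimator using inclusion indicators, and transfers the conclusion back to the objective. Along the way it imports four facts about smoothing from Liu et al. (2018, Lemma 1). We show that most of this work can be avoided.

**Contributions**

- We prove Theorem 1 of Liu et al. (2019) with its stated constants, using only calculus and elementary probability. Appendices 1–3 contain the whole proof.
- The same argument gives a smaller bound on a larger norm, and it needs bounded gradients only at the iterates.
- We extend the argument to central differences and to other direction laws, including random coordinates.

**Related work** We know of no other proof of this theorem with its constants. The closest simplification is the pathwise inequality $\|\mathbf g\|_1-\langle\mathbf g,\operatorname{sign}(\mathbf z)\rangle\le2\|\mathbf g-\mathbf z\|_1$ from first-order analyses (Jiang et al., 2024; Jiang et al., 2026, (B.8)). Related arguments treat other norms (Cutkosky & Mehta, 2020; Kovalev, 2025). Inserting this inequality into the original proof removes the sign probabilities, but leaves the smoothing lemma, the variance computation and the transfer. Our Jensen step is an in-expectation variant of it, without the factor 2. Petrov et al. (2025) prove an $\ell_1$ bound for a different ZO sign method, which uses momentum.

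The individual tools below are known; our contribution is the short route through them. The identity (11) goes back to Nemirovski & Yudin (1983) and Flaxman et al. (2005). Applying the descent inequality along an auxiliary sequence is a common device (e.g., Karimireddy et al., 2019). Bounding finite-difference errors by Taylor's formula is standard (see Berahas et al., 2026), and Zhang & Tang (2026, Lemma 3) have the same bias bound for another estimator. Separating the two sources of variance is also standard (e.g., Kim et al., 2024). The random output rule is that of Ghadimi & Lan (2013).

## 2 SIGNSGD & ITS CONNECTION TO THE $\ell_1$ NORM

**Problem and algorithm** The objective is a possibly nonconvex finite sum

$$f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d,\qquad f^*:=\inf f>-\infty. \tag{1}$$

---

**Algorithm 1** Sign descent

---

1: Input: a point $\mathbf x_0$ and fixed learning rates $\delta_0,\dots,\delta_{T-1}>0$
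2: **for** $k=0,\dots,T-1$ **do**
3: &emsp; form a gradient estimate $\hat{\mathbf g}_k$ at $\mathbf x_k$
4: &emsp; set $\mathbf s_k=\operatorname{sign}(\hat{\mathbf g}_k)$ and $\mathbf x_{k+1}=\mathbf x_k-\delta_k\mathbf s_k$
5: **end for**

---

Sums over $k$ run from $0$ to $T-1$, and $S:=\sum_k\delta_k$.

**The role of the sign** We use only the two properties

$$\|\mathbf s_k\|_\infty\le1,\qquad\langle\hat{\mathbf g}_k,\mathbf s_k\rangle=\|\hat{\mathbf g}_k\|_1. \tag{2}$$

In particular, $\operatorname{sign}(0)$ may be any number in $[-1,1]$.

## 3 ZO-SIGNSGD AND ITS MEAN ESTIMATE

**The ZO gradient estimate** At iteration $k$, draw indices $i_1,\dots,i_b$ uniformly from $\{1,\dots,n\}$, with or without replacement. Also draw $bq$ independent directions $\mathbf u_{a,j}$ uniformly from the unit sphere. The mini-batch and the directions are independent of each other and of the past. For a fixed $\mu>0$, ZO-signSGD is Algorithm 1 with

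$$\hat{\mathbf g}_k=\frac1{bq}\sum_{a=1}^b\sum_{j=1}^q\hat\nabla f_{i_a}(\mathbf x_k;\mathbf u_{a,j}),\qquad \hat\nabla f_i(\mathbf x;\mathbf u):=\frac d\mu\big[f_i(\mathbf x+\mu\mathbf u)-f_i(\mathbf x)\big]\mathbf u. \tag{3}$$

Put $\mathbf m_i(\mathbf x):=\mathbb E_{\mathbf u}\hat\nabla f_i(\mathbf x;\mathbf u)$ and $\mathbf m:=\frac1n\sum_i\mathbf m_i$. Given the past, $\hat{\mathbf g}_k$ has mean $\mathbf m(\mathbf x_k)$.

As in Liu et al. (2019), two constants record the sampling scheme:

$$(\alpha_b,\beta_b)=\begin{cases}(1,0)&\text{with replacement, or if } b=1,\\(1,1)&\text{without replacement, } 1<b<n,\\(0,1)&\text{without replacement, } 1<b=n.\end{cases} \tag{4}$$

For $b=1$ we use the values given in the text after their Proposition 2. Their indicator formula agrees with (4) except at $n=b=1$ without replacement, where it would give $(0,0)$. Appendix 5 shows that their bound would be false with those values, so (4) loses no valid case.

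**Obstacles & how we avoid them** First, $\mathbf m$ differs from $\nabla f$. However, it is an average of translates of $\nabla f$, and translating a trajectory does not change its steps. We therefore telescope $f$ along the translated trajectory and average afterwards. This average is a form of smoothing, but the only fact about it that we need is one instance of the divergence theorem.

Second, the sign is nonlinear. By (2), it turns $\hat{\mathbf g}_k$ into the convex quantity $\|\hat{\mathbf g}_k\|_1$. Jensen's inequality then applies, and we never ask whether an individual sign is correct.

Finally, indices drawn without replacement are dependent. The resulting covariances are nonpositive, so we discard them.

## 4 CONVERGENCE ANALYSIS OF ZO-SIGNSGD

We keep the assumptions of Liu et al. (2019).

**A1:** Each $\nabla f_i$ is $L$-Lipschitz in the $\ell_2$ norm.

**A2:** $\|\nabla f_i(\mathbf x_k)\|_2\le\sigma$ for every $i$ and every iterate $\mathbf x_k$.

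For $h=f_i$ or $h=f$, A1 gives the Taylor bound

$$|h(\mathbf y)-h(\mathbf x)-\langle\nabla h(\mathbf x),\mathbf y-\mathbf x\rangle|\le\tfrac L2\|\mathbf y-\mathbf x\|_2^2. \tag{5}$$

The iterates lie in a fixed bounded set, so all expectations below are finite. We begin by bounding the mean estimate in terms of the noise around it.

**Proposition 1** *If A1 holds, then*

$$\sum_k\delta_k\mathbb E\|\mathbf m(\mathbf x_k)\|_1\le f(\mathbf x_0)-f^*+\frac{\mu^2L}2+\frac{dL}2\sum_k\delta_k^2+\sum_k\delta_k\mathbb E\|\hat{\mathbf g}_k-\mathbf m(\mathbf x_k)\|_1. \tag{6}$$

**Proof:** Given in Appendix 1. □

It remains to control the bias and the noise.

**Proposition 2** *Let A1 and A2 hold, and put $\tau:=\sigma+\mu L\sqrt d/2$. Then*

$$\|\mathbf m(\mathbf x_k)-\nabla f(\mathbf x_k)\|_2\le\frac{\mu L\sqrt d}2,\qquad \mathbb E\|\hat{\mathbf g}_k-\mathbf m(\mathbf x_k)\|_2^2\le V:=\tau^2\Big(\frac{\alpha_b}b+\frac d{bq}\Big). \tag{7}$$

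**Proof:** Given in Appendix 2. □

The first term of $V$ comes from the mini-batch and the second from the directions. Together the two propositions give the main result.

**Theorem 1** *Let A1 and A2 hold, and draw $R$ independently of the run with $P(R=k)=\delta_k/S$. Then*

$$\mathbb E\|\nabla f(\mathbf x_R)\|_1\le\frac{f(\mathbf x_0)-f^*+\mu^2L/2}S+\frac{dL}2\frac{\sum_k\delta_k^2}S+\frac{\mu Ld}2+\sqrt{dV}. \tag{8}$$

*Moreover, $\mathbb E\|\nabla f(\mathbf x_R)\|_1\le B/\sqrt2$, where $C(d,\mu):=2d\sigma^2+\mu^2L^2d^2/2$ and*

$$\begin{aligned}B:={}&\frac{\sqrt2\,(f(\mathbf x_0)-f^*+\mu^2L)}S+\frac{dL}{\sqrt2}\frac{\sum_k\delta_k^2}S+\frac{\mu Ld}{\sqrt2}\\&+\frac{2\sqrt2\sqrt d\,\sqrt{4\alpha_b(q+1)\sigma^2+C(d,\mu)(2\alpha_b+\beta_b)}}{\sqrt{bq}}.\end{aligned} \tag{9}$$

**Proof:** Given in Appendix 3. □

Theorem 1 of Liu et al. (2019) is the inequality $\mathbb E\|\nabla f(\mathbf x_R)\|_2\le B$. It follows at once from $\|\cdot\|_2\le\|\cdot\|_1$. We add two comments.

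First, taking $\delta_k$ and $\mu$ of order $1/\sqrt{dT}$ in (8) recovers their rate, now in the $\ell_1$ norm:

$$\mathbb E\|\nabla f(\mathbf x_R)\|_1=O\Big(\frac{\sqrt d}{\sqrt T}+\alpha_b\frac{\sqrt d}{\sqrt b}+\frac d{\sqrt{bq}}\Big).$$

Second, their inequality (29) uses the gradient bound at perturbed points, although A2 provides it only at the iterates. Our proof uses A2 exactly as stated.

## 5 VARIANTS OF ZO-SIGNSGD

We consider two changes to the estimator (3):

a) the central difference $\frac d{2\mu}[f_i(\mathbf x+\mu\mathbf u)-f_i(\mathbf x-\mu\mathbf u)]\mathbf u$ in place of $\hat\nabla f_i(\mathbf x;\mathbf u)$;

b) any distribution of unit directions that is isotropic, meaning $\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I/d$.

Variant a) is the subject of Corollary 1 of Liu et al. (2019).

**Corollary 1** *Theorem 1 remains true for variant a).*

**Proof:** Since $\mathbf u$ and $-\mathbf u$ have the same law, the means $\mathbf m_i$ are unchanged. By (5), the expansion (13) in Appendix 2 also holds. The proofs use nothing else about the difference formula. □

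Variant b) includes random coordinate vectors and uniform vectors in $\{\pm1/\sqrt d\}^d$. Here we omit the shift, and with it the divergence theorem.

**Corollary 2** *In the setting of Theorem 1, variant b) satisfies*

$$\mathbb E\|\nabla f(\mathbf x_R)\|_2\le\frac{f(\mathbf x_0)-f^*}S+\frac{dL}2\frac{\sum_k\delta_k^2}S+\frac{\mu L(d+\sqrt d)}2+\sqrt{dV}. \tag{10}$$

*If $d\ge6$, it also satisfies $\mathbb E\|\nabla f(\mathbf x_R)\|_2\le B$.*

**Proof:** Given in Appendix 4. □

Thus, for the original theorem, the shift serves only to obtain the constant in front of $\mu Ld$ when $d\le5$.

## 6 CONCLUSION

The convergence theorem for ZO-signSGD follows from a telescoping sum, Jensen's inequality and a Taylor remainder. The divergence theorem enters once, to sharpen a constant. The argument strengthens the original bound and extends it to other direction laws. It does not address the majority-vote variants of Liu et al. (2019), which involve further assumptions on the noise.

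# APPENDIX

## 1 PROOF OF PROPOSITION 1

Let $\mathbf v$ be uniform in the unit ball. The area of the unit sphere is $d$ times the volume of the ball, and $\mathbb E\mathbf u=\mathbf 0$. The divergence theorem, applied to $\mathbf v\mapsto f(\mathbf x+\mu\mathbf v)$, therefore gives

$$\mathbf m(\mathbf x)=\frac d\mu\,\mathbb E_{\mathbf u}[f(\mathbf x+\mu\mathbf u)\mathbf u]=\mathbb E_{\mathbf v}\nabla f(\mathbf x+\mu\mathbf v). \tag{11}$$

Fix a run of the algorithm and put $\mathbf y_k:=\mathbf x_k+\mu\mathbf v$, with the same $\mathbf v$ for all $k$. Then $\mathbf y_{k+1}=\mathbf y_k-\delta_k\mathbf s_k$ and $\|\mathbf s_k\|_2^2\le d$, so (5) gives

$$\delta_k\langle\nabla f(\mathbf y_k),\mathbf s_k\rangle\le f(\mathbf y_k)-f(\mathbf y_{k+1})+\tfrac{dL}2\delta_k^2.$$

Sum over $k$ and average over $\mathbf v$. We have $f(\mathbf y_T)\ge f^*$, while (5) and $\mathbb E\mathbf v=\mathbf 0$ give $\mathbb E_{\mathbf v}f(\mathbf y_0)\le f(\mathbf x_0)+\mu^2L/2$. By (11), every run satisfies

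$$\sum_k\delta_k\langle\mathbf m(\mathbf x_k),\mathbf s_k\rangle\le f(\mathbf x_0)-f^*+\frac{\mu^2L}2+\frac{dL}2\sum_k\delta_k^2. \tag{12}$$

By (2),

$$\langle\mathbf m(\mathbf x_k),\mathbf s_k\rangle\ge\|\hat{\mathbf g}_k\|_1-\|\hat{\mathbf g}_k-\mathbf m(\mathbf x_k)\|_1.$$

Jensen's inequality, conditionally on the past, gives $\mathbb E\|\hat{\mathbf g}_k\|_1\ge\mathbb E\|\mathbf m(\mathbf x_k)\|_1$. Taking expectations in (12) proves (6). □

## 2 PROOF OF PROPOSITION 2

Condition on the past and omit the argument $\mathbf x_k$. By (5),

$$\hat\nabla f_i(\mathbf u)=d\,\big(\langle\nabla f_i,\mathbf u\rangle+r_i(\mathbf u)\big)\mathbf u,\qquad|r_i(\mathbf u)|\le\mu L/2. \tag{13}$$

By symmetry $\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I/d$. For every unit vector $\mathbf w$, the Cauchy–Schwarz inequality thus gives

$$\langle\mathbf m_i-\nabla f_i,\mathbf w\rangle=d\,\mathbb E[r_i(\mathbf u)\langle\mathbf u,\mathbf w\rangle]\le\mu L\sqrt d/2.$$

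Hence $\|\mathbf m_i-\nabla f_i\|_2\le\mu L\sqrt d/2$, and averaging over $i$ proves the first claim. With A2 and Minkowski's inequality in (13), we also get

$$\|\mathbf m_i\|_2\le\tau,\qquad\mathbb E\|\hat\nabla f_i(\mathbf u)\|_2^2\le d^2\big(\sigma/\sqrt d+\mu L/2\big)^2=d\tau^2.$$

Put $\mathbf z_i:=\mathbf m_i-\mathbf m$, so that $\sum_i\mathbf z_i=\mathbf 0$. Given the mini-batch, $\hat{\mathbf g}_k$ is an average of $bq$ independent vectors, and its mean is $\mathbf m+\frac1b\sum_a\mathbf z_{i_a}$. Therefore

$$\mathbb E\|\hat{\mathbf g}_k-\mathbf m\|_2^2\le\frac{d\tau^2}{bq}+\mathbb E\Big\|\frac1b\sum_{a=1}^b\mathbf z_{i_a}\Big\|_2^2.$$

If $\alpha_b=0$, the mini-batch contains each index once and the last term vanishes. Otherwise expand the square. For $a\ne a'$, the cross term $\mathbb E\langle\mathbf z_{i_a},\mathbf z_{i_{a'}}\rangle$ is $0$ with replacement and $-\sum_i\|\mathbf z_i\|_2^2/(n(n-1))\le0$ without. So the last term is at most

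$$\frac1b\mathbb E\|\mathbf z_{i_1}\|_2^2\le\frac1b\mathbb E\|\mathbf m_{i_1}\|_2^2\le\frac{\tau^2}b.\qquad\square$$

## 3 PROOF OF THEOREM 1

Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, Proposition 2 gives

$$\|\nabla f(\mathbf x_k)\|_1\le\|\mathbf m(\mathbf x_k)\|_1+\frac{\mu Ld}2,\qquad\mathbb E\|\hat{\mathbf g}_k-\mathbf m(\mathbf x_k)\|_1\le\sqrt{dV}.$$

Insert these into (6) and divide by $S$ to obtain (8).

We now compare with (9). If $\sigma\le\mu L\sqrt d/2$, then A2 alone gives $\|\nabla f(\mathbf x_R)\|_1\le\sqrt d\,\sigma\le\mu Ld/2\le B/\sqrt2$. Otherwise $\tau\le2\sigma$, and so

$$\sqrt{dV}\le\frac{2\sqrt d\,\sqrt{\alpha_bq\sigma^2+d\sigma^2}}{\sqrt{bq}}.$$

Because $C(d,\mu)\ge d\sigma^2$ and $2\alpha_b+\beta_b\ge1$, each of the four terms of (8) is then at most the corresponding term of $B/\sqrt2$. □

## 4 PROOF OF COROLLARY 2

Appendix 2 uses the law of the directions only through $\|\mathbf u\|_2=1$ and $\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I/d$. Hence (7) still holds, and it gives $\langle\mathbf m(\mathbf x_k)-\nabla f(\mathbf x_k),\mathbf s_k\rangle\le\mu Ld/2$. Telescoping (5) along the iterates themselves yields

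$$\sum_k\delta_k\langle\nabla f(\mathbf x_k),\mathbf s_k\rangle\le f(\mathbf x_0)-f^*+\frac{dL}2\sum_k\delta_k^2.$$

So (12), and with it (6), holds with $\mu^2L/2$ replaced by $S\mu Ld/2$. Now use $\|\nabla f(\mathbf x_k)\|_2\le\|\mathbf m(\mathbf x_k)\|_1+\mu L\sqrt d/2$, bound the noise by $\sqrt{dV}$, and divide by $S$. This proves (10).

For $d\ge6$ we have $(d+\sqrt d)/2\le d/\sqrt2$. The two cases of Appendix 3 then give $\mathbb E\|\nabla f(\mathbf x_R)\|_2\le B$. □

## 5 THE CONVENTION AT $n=b=1$

This example is not used in the proofs. It shows that $\mathbb E\|\nabla f(\mathbf x_R)\|_2\le B$ can fail if one sets $\alpha_b=\beta_b=0$ at $n=b=1$.

Take $d=4$, $q=1$ and $\mathbf w=(1,1,1,1)/2$. Let $f(\mathbf x)=\varphi(\langle\mathbf w,\mathbf x\rangle)$, where $\varphi(0)=0$ and $\varphi'(t)=\min\{1,\max\{0,1+t\}\}$. Then $L=\sigma=1$ and $f^*=-1/2$. Choose $\delta_k=\mu=10^{-3}$ and $\langle\mathbf w,\mathbf x_0\rangle=0.7\,S$.

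Let $\mathbf u_k$ be the direction drawn at step $k$. As long as $\langle\mathbf w,\mathbf x_k\rangle\ge\mu$, we have $\|\nabla f(\mathbf x_k)\|_2=1$ and $\hat{\mathbf g}_k=4\langle\mathbf w,\mathbf u_k\rangle\mathbf u_k$. The step then lowers $\langle\mathbf w,\mathbf x_k\rangle$ by $\delta_k\xi_k$, where

$$\xi_k:=\frac12\sum_{l=1}^4\operatorname{sign}(\langle\mathbf w,\mathbf u_k\rangle)\operatorname{sign}(u_{k,l}).$$

The vector $\mathbf w$ makes an angle $\pi/3$ with each coordinate vector, so the two signs in each summand differ with probability $1/3$. Thus the $\xi_k$ are bounded and i.i.d., with mean $2/3<0.7$. By the strong law of large numbers, the whole run stays in the half-space $\langle\mathbf w,\mathbf x\rangle\ge\mu$ with probability tending to $1$ as $T\to\infty$. Hence $\mathbb E\|\nabla f(\mathbf x_R)\|_2\to1$. With $\alpha_b=\beta_b=0$, however, $B\to0.7\sqrt2+0.008/\sqrt2<0.996$.
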